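# Untunable networks: edge-coupled high-order sliding-mode consensus can diverge for all gains under switching and on balanced digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract**—The high-order sliding-mode consensus protocol EDCHO can be tuned to converge in finite time on every fixed connected undirected graph. This work proves that neither "fixed" nor "undirected" can be removed. For every order $m\ge1$ and every sufficiently large number of agents, there is a finite family of connected undirected graphs such that, for all gains common to the edges, some switching signal produces a diverging solution. No minimum dwell time excludes such solutions. There is also a single balanced, strongly connected digraph that carries a diverging solution for all such gains. The graphs are unweighted, and no disturbance is used. Both results also hold for the continuous power-law versions of negative homogeneity degree, whereas the linear version can always be tuned. The proofs rest on an embedding theorem: on an invariant subspace of one graph, the levels of the protocol can be given independently prescribed couplings, up to scale factors and an arbitrarily small error.

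**Index Terms**—High-order sliding modes, multi-agent systems, dynamic average consensus, switching networks, directed graphs, homogeneity, instability.

## I. Introduction

High-order sliding modes (HOSM) allow a signal and its derivatives to be recovered exactly from a bound on one higher derivative [1]. The EDCHO protocol and its damped version REDCHO bring this capability to dynamic average consensus, with each agent transmitting one scalar [2], [3]. Aldana-López [4] recently placed both protocols in the class of abstract homogeneous chains (AHCs). He constructed a Lyapunov function from convex potentials and obtained global finite-time stability at every order on a fixed connected undirected graph. That function depends on the graph, and switching networks were left open.

Neighboring results suggest a positive answer. First-order sliding modes track the average under switching among connected graphs [5], and first-order power-law consensus also tolerates switching [6]. Linear dynamic consensus works on balanced digraphs [7]. The leader–follower HOSM differentiator, which applies its nonlinearities after summing over the neighbors, can be tuned on every fixed strongly connected digraph [8]. The closest negative results known to us are the scale fragilities of [9]. There, a linear high-order protocol with fixed gains loses stability as the network grows, but retuning restores it on any given network.

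The obstruction found here survives retuning. EDCHO applies a different power to each edge disagreement at each level of the chain. Large powers emphasize the edges with large disagreements, while the sign function counts all edges alike. Consequently, the levels can be governed by different sets of edges, although they share one graph. On a fixed undirected graph, every level is still a convex gradient, and [4] shows that this suffices. With switching or directed edges, two levels can turn the error in opposite directions.

The contributions are the following.

1. We answer the switching question for EDCHO in the negative. For every order $m\geq1$ and all sufficiently large networks, no gains give stability under arbitrary switching among connected undirected graphs. Hence no common Lyapunov function exists, and we show that no dwell time restores global convergence.
2. We construct a fixed balanced, strongly connected digraph on which no gains work. Both results cover every degree from the sliding-mode case up to, and excluding, the linear case. They also imply instability of REDCHO and of couplings with higher-order terms.
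3. We prove an embedding theorem that separates the levels of the chain inside one unweighted graph.

Throughout, the gains are constant and common to all edges, as in the protocols of [2]–[4].

## II. Preliminaries

### A. Notation

The norm $\|\cdot\|$ is Euclidean, $\mathbb B$ is the closed unit ball, $e_j$ is the $j$-th coordinate vector, and $\mathbf 1^\perp$ is the space of vectors with zero sum. Write $\lceil s\rfloor^\alpha=|s|^\alpha\operatorname{sign}(s)$, componentwise for vectors, with $\lceil0\rfloor^0=[-1,1]$. The radial power is $\langle x\rangle^\alpha=\|x\|^{\alpha-1}x$, with $\langle0\rangle^\alpha=0$ for $\alpha>0$ and $\langle0\rangle^0=\mathbb B$. We set $\|x\|^0=1$ for all $x$. The planar rotation by $\theta$ is $R_\theta$, and $J=R_{90^\circ}$. Unsubscripted $c,c',C$ denote positive constants that may change between formulas.

Graphs and digraphs are simple and unweighted unless called multigraphs. An arc $i\to j$ means that $j\in\mathcal N_i$, that is, agent $i$ listens to agent $j$. A digraph is *balanced* if each node has equal in-degree and out-degree.

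### B. Homogeneity

Fix an integer $m\ge1$ and $0\le\delta\le1/(m+1)$. Set
$$r_\mu=1-\mu\delta,\qquad \mu=0,\dots,m+1 .$$
For $x=(x_0,\dots,x_m)$, define the dilation and the gauge
$$\Delta_\lambda x=(\lambda^{r_\mu}x_\mu)_\mu,\qquad \varrho(x)=\sum_\mu\|x_\mu\|^{1/r_\mu}.$$
The same notation applies to any subcollection of the blocks. Each undamped power-law chain below has the property that
$$x(t)\text{ is a solution}\ \Longrightarrow\ \Delta_\lambda x(\lambda^{-\delta}t)\text{ is a solution},\tag{1}$$
where any switching signal is rescaled accordingly. For $\delta>0$, we say that a solution *diverges* if
$$\limsup_{t\to\infty}\varrho(x(t))/t^{1/\delta}>0.\tag{2}$$
The value of this upper limit is unchanged by (1).

### C. Standard facts

*Approximate solutions.* Let $\mathcal F$ be upper semicontinuous, with nonempty compact convex values and at most linear growth. A *$\zeta$-solution* of $\dot x\in\mathcal F(x)$ is an absolutely continuous function with $\dot x\in\operatorname{co}\mathcal F(x+\zeta\mathbb B)+\zeta\mathbb B$ almost everywhere. Solutions exist for all $t\ge0$. On a compact interval, any sequence of $\zeta_j$-solutions with bounded initial values and $\zeta_j\to0$ has a subsequence converging uniformly to a solution [10, §7]. We call this *compactness of solutions*.

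*Fenchel–Young gaps.* Let $U$ be continuously differentiable, strictly convex, positive definite, and homogeneous of degree greater than one. Its conjugate $U^*$ is continuously differentiable, with $\nabla U^*=(\nabla U)^{-1}$. The gap $U(x)+U^*(v)-x^\top v$ is nonnegative and vanishes exactly when $v=\nabla U(x)$ [11, Theorems 23.5 and 26.5].

*Root systems.* A root system is a finite spanning set $\Phi\subset\mathbb R^d\setminus\{0\}$ with three properties for every $p\in\Phi$. Its only multiples in $\Phi$ are $\pm p$. The functional $\beta_p(w)=2p^\top w/\|p\|^2$ takes integer values on $\Phi$. The reflection $w\mapsto w-\beta_p(w)p$ preserves $\Phi$.

A *$p$-string* is a set $\{w,w+p,\dots,w+jp\}$, $j\geq 0$, that this reflection preserves. The set $\Phi\setminus\{\pm p\}$ is a disjoint union of $p$-strings [12, §9.4]. We use $\mathsf A_1=\{\pm1\}$ and the planar system $\mathsf G_2$, whose twelve roots are spaced by $30^\circ$.

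## III. Edge-coupled homogeneous chains

Consider $N$ agents with dynamics
$$\dot q_{i,\mu}\in-k_\mu\sum_{j\in\mathcal N_i(t)}\lceil q_{i,0}-q_{j,0}\rfloor^{r_{\mu+1}}+q_{i,\mu+1},\qquad\mu=0,\dots,m,\tag{3}$$
where $q_{i,m+1}=0$ and $k_0,\dots,k_m>0$. Selections of the sign on opposite arcs are opposite. Write $q_\mu=(q_{i,\mu})_{i=1}^N$, and call a solution *centered* if $q_\mu(t)\in\mathbf1^\perp$ for all $\mu$ and $t$. For a centered solution, divergence means unbounded disagreement between agents.

The case $\delta=1/(m+1)$ is the disturbance-free EDCHO error system, and $\delta=0$ is linear. The main results are the following.

**Theorem 1 (Switching).** *Let $m\ge1$ and $0<\delta\le1/(m+1)$. For every sufficiently large $N$, there is a finite family of connected undirected graphs on $N$ nodes with the following property. For all gains $k_0,\dots,k_m>0$ and every $\tau>0$, system (3) has a centered diverging solution under some switching signal with values in the family. The signal is constant on consecutive intervals whose lengths exceed $\tau$ and tend to infinity.*

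**Theorem 2 (Digraphs).** *Let $m\ge1$ and $0<\delta\le1/(m+1)$. For every sufficiently large $N$, there is a balanced, strongly connected digraph on $N$ nodes on which (3) has a centered diverging solution for all gains $k_0,\dots,k_m>0$.*

By (1), the initial state can be taken arbitrarily small in Theorem 2. The same holds in Theorem 1 if $\tau$ is not prescribed. The linear protocol, in contrast, tolerates switching and directed edges simultaneously. We recall this known fact in the form needed here.

**Proposition 1.** *Let $\delta=0$. For every $N$, there are gains for which all centered solutions of (3) decay exponentially under arbitrary switching among balanced, strongly connected digraphs.*

Thus, for $0\le\delta\le1/(m+1)$, stabilizing gains exist for every finite switching family of connected graphs if and only if $\delta=0$. The same equivalence holds for fixed balanced, strongly connected digraphs.

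Both theorems are obtained by placing low-dimensional chains inside (3). Consider two classes of couplings on $\mathbb R^d$:
$$F_\mu(x)=A_\mu\lceil x\rfloor^{r_{\mu+1}},\qquad [A_\mu]_{jj}\ge\sum_{i\ne j}|[A_\mu]_{ij}|,\tag{4}$$
$$F_\mu(x)=\sum_{p\in\Phi}a_{\mu,p}\,p\,\lceil p^\top x\rfloor^{r_{\mu+1}},\qquad a_{\mu,p}\ge0,\tag{5}$$
where $\Phi$ is a root system. No relation between different levels $\mu$ is imposed.

**Theorem 3 (Embedding).** *Let $0<\delta\le 1/(m+1)$ and $\varepsilon'>0$.*

*(a) Given couplings (4), there are a balanced, strongly connected digraph, an injective linear map $W:\mathbb R^d\to\mathbf1^\perp$, and constants $c_0,\dots,c_m>0$ with the following property. For all gains, $q_\mu=Wx_\mu$ maps every solution of*
$$\dot x_\mu\in-k_\mu c_\mu\widehat F_\mu(x_0)+x_{\mu+1},\qquad x_{m+1}=0,\tag{6}$$
*to a solution of (3). Here, $\widehat F_\mu$ has the form (4), with coefficients within $\varepsilon'$ of those of $F_\mu$. A common block-diagonal structure of the $A_\mu$ is preserved.*

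*(b) Given $\Phi$ and $\bar a>0$, the same embedding property holds for all couplings (5) with $a_{\mu,p}\le\bar a$, with a connected undirected graph and $\widehat F_\mu$ of the form (5). The node set, $W$, and the $c_\mu$ do not depend on the coefficients $a_{\mu,p}$.*

*In both cases, the number of nodes can be any sufficiently large integer.*

**Remark 1.** For $\Phi=\{e_i-e_j:i\neq j\}$, taken in its span, (5) describes a protocol that uses an arbitrary weighted graph at each level. Part (b) says that the single-graph protocol approximately contains all of these. Invariant subspaces obtained by grouping nodes with equal states are classical [13]. Here, the different groups are further tied together by linear relations.

## IV. Applications

The corollaries of this section are proved in Appendix B.

### A. Exact dynamic consensus

In EDCHO, agent $i$ has a signal $z_i$, internal states $\eta_{i,\mu}$, and outputs $\hat z_{i,\mu}=z_i^{(\mu)}-\eta_{i,\mu}$. Let $\bar z$ be the average signal. If the $z_i$ are polynomials of degree at most $m$, the errors $q_{i,\mu}=\hat z_{i,\mu}-\bar z^{(\mu)}$ obey (3) with $\delta=1/(m+1)$. The scale $L$ of [4] is absorbed in the gains.

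Every centered initial state arises from such signals with $\eta(0)=0$. Thus, Theorems 1 and 2 apply to correctly initialized agents whose signals satisfy every bound on the $(m+1)$-th derivative.

**Corollary 1.** *For the family of Theorem 1 and any gains, no continuous positive definite function on a neighborhood of the origin of $(\mathbf1^\perp)^{m+1}$ is nonincreasing along the solutions of (3) for every graph in the family.*

**Remark 2.** The recursion in [4] only requires each normalized gain to exceed a threshold. One choice of gains therefore makes EDCHO globally finite-time stable on every graph of the family separately. Theorem 1 applies to these gains too. Long dwell times do not help, because convergence on each graph takes longer as the error grows.

### B. Damped dynamic consensus

The REDCHO error system in [4] adds $-\gamma r_\mu q_{i,\mu}$ to the right-hand side of (3), with $\gamma>0$.

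**Corollary 2.** *Consider this damped system on the digraph of Theorem 2, or under switching in the family of Theorem 1. For all gains and every $\gamma>0$, there is $c>0$ such that some centered solutions starting arbitrarily close to the origin satisfy $\limsup_{t\to\infty}\varrho(q(t))\ge c$.*

### C. Couplings with higher-order terms

Generalized super-twisting and fixed-time designs add higher powers to the couplings. To cover them, replace $k_\mu\lceil s\rfloor^{r_{\mu+1}}$ in (3) by an odd function $\phi_\mu(s)$, continuous for $s\ne0$, such that
$$\lim_{s\to0}\phi_\mu(s)/\lceil s\rfloor^{r_{\mu+1}}=k_\mu>0,\qquad \phi_\mu(0)=k_\mu\lceil0\rfloor^{r_{\mu+1}}.\tag{7}$$
Also allow arbitrary damping terms $-\gamma_\mu q_{i,\mu}$.

**Corollary 3.** *On the digraph of Theorem 2, every such protocol is unstable: some fixed neighborhood of the origin is left by centered solutions that start arbitrarily close to it. The same holds under suitable switching signals in the family of Theorem 1.*

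## V. Proof of the main results

We first prove the embedding theorem. We then exhibit an unstable subsystem for each pair of levels that can dominate the dynamics, and show that its instability survives perturbations. A normalization shows that every choice of gains activates one of these finitely many subsystems. Throughout, $\delta>0$.

### A. Proof of Theorem 3

Each node $i$ will carry a label $w_i\in\mathbb R^d$, and $(Wx)_i=w_i^\top x$. The disagreement across an arc is then $(w_i-w_j)^\top x$.

*Step 1: Separation of the levels.* For an integer $M\ge2$, set
$$s_\nu=M^{m-\nu},\qquad c_\nu=M^{m+1+\delta(m-\nu)^2/2},\qquad \kappa_\nu=c_\nu s_\nu^{-r_{\nu+1}},$$
for $\nu=0,\dots,m$. Since $r_{\mu+1}-r_{\nu+1}=(\nu-\mu)\delta$,
$$\frac{\kappa_\nu s_\nu^{r_{\mu+1}}}{c_\mu}=M^{-\delta(\mu-\nu)^2/2},\qquad \frac{s_\nu^{r_{\mu+1}}}{c_\mu}\le\frac1M.$$
Hence, if the numbers $a_\nu$ are bounded and $n_\nu=\kappa_\nu a_\nu+O(1)$, then
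$$c_\mu^{-1}\sum_{\nu=0}^m n_\nu s_\nu^{r_{\mu+1}}=a_\mu+O(M^{-\delta/2}).\tag{8}$$
Edges with label differences of size $s_\nu$ will therefore govern level $\nu$ and have a negligible effect on the other levels.

*Step 2: The directed construction.* Obtain an integer matrix $Z_\nu$ from $\kappa_\nu A_\nu$ by rounding all entries toward zero and adding the identity. If $b$ is its $j$-th column, then $\sum_{i\ne j}|b_i|\le b_j-1$. Fix an integer $\ell\ge\max_{\nu,j}s_\nu[Z_\nu]_{jj}$, and take $\{-\ell,\dots,\ell\}^d$ as the label set.

For each $\nu$, each $j$, and each label $w$, with $b=Z_\nu e_j$, draw $|w^\top b|$ arcs from $w$ to
$$w-\operatorname{sign}(w^\top b)\,s_\nu e_j.$$
This point is a label. Indeed, $w^\top b>0$ gives $b_jw_j>-\ell(b_j-1)$, so $w_j>-\ell+s_\nu$, and the other sign is symmetric. Whenever $|w_j|<\ell$, also draw one arc to each of $w\pm e_j$. The contributions of these two arcs cancel. Thus, for every odd function $\phi$, applied componentwise,
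$$\sum_{w\to w'}\phi\big((w-w')^\top x\big)=w^\top\sum_\nu Z_\nu\,\phi(s_\nu x).\tag{9}$$

If $w_j=\pm\ell$, then $w^\top b$ has the sign of $w_j$, and $s_m=1$ provides a unit step inward. All unit steps within the cube are therefore present, and the multigraph is strongly connected.

Let $n(w,w')$ be the arc multiplicities and $\deg(w)=\sum_{w'}n(w,w')$. By the Perron–Frobenius theorem, there are positive integers $\pi(w)$, unique up to a common factor, such that
$$\sum_w\pi(w)n(w,w')=\pi(w')\deg(w').$$
Scale them to exceed all multiplicities. Replace each label $w$ by $\pi(w)$ nodes, each having the outgoing arcs of $w$.

List the arcs entering label $w'$, grouped by their tails, and assign them cyclically to the $\pi(w')$ nodes. No arc is repeated, and each node receives exactly $\deg(w')$ arcs. Finally, join all nodes with equal labels in both directions. The resulting digraph is simple, balanced, and strongly connected, and it satisfies (9) at every node.

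The multigraph is invariant under $w\mapsto-w$, so $\pi(-w)=\pi(w)$ and $W$ maps into $\mathbf1^\perp$. The labels span $\mathbb R^d$, so $W$ is injective. Equations (8) and (9) prove (a) for large $M$.

*Step 3: The undirected construction.* Let $\ell=M^m$. Take as nodes the vectors $\iota\in\{0,\dots,\ell-1\}^\Phi$, with labels $w=\sum_p\iota_pp$. The labels span $\mathbb R^d$, and they sum to zero because $\Phi=-\Phi$. Fix a root $p$ and a divisor $s$ of $\ell$. We need two properties.

First, the labels in any coset of $\mathbb Zp$ are consecutive. To see this, note that the sums of exactly $j$ distinct elements of a $p$-string form a $p$-string. So do the subset sums of $\{p,-p\}$, and so does the Minkowski sum of two $p$-strings. The set of subset sums of $\Phi$ is thus a union of $p$-strings. The label set is its $(\ell-1)$-fold Minkowski sum and has the same property. Strings in one coset are nested, which proves the claim.

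Second, for every coset $\Gamma$ of $\mathbb Zsp$,
$$\sum_{i:\,w_i\in\Gamma}\beta_p(w_i)=0.\tag{10}$$
Choose a node uniformly at random, and write its label as $w=w'+(\iota_p-\iota_{-p})p$. Given $w'$, the event $w\in\Gamma$ is impossible unless $w'\in\Gamma+\mathbb Zp$. In that case, it prescribes $\iota_p-\iota_{-p}$ modulo $s$. Since $s$ divides $\ell$, this event has probability $1/s$ and is independent of each of $\iota_p$ and $\iota_{-p}$ separately. Their difference therefore has conditional mean zero, and
$$\mathbb E[\beta_p(w);\,w\in\Gamma]=s^{-1}\,\mathbb E[\beta_p(w');\,w'\in\Gamma+\mathbb Zp].$$
The reflection associated with $p$ preserves the law of $w'$ and the last event, and it reverses $\beta_p(w')$. This proves (10).

Give $\beta_p(w_i)$ source tokens to each node where this integer is positive, and $-\beta_p(w_i)$ sink tokens to each node where it is negative. By (10), sources and sinks can be matched within each coset $\Gamma$. Join each matched pair by a path whose labels decrease by $sp$ at every step. The intermediate labels exist by the first property.

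Call the resulting multigraph $H_{p,s}$. At node $i$, the number of edges to label $w_i-sp$ minus the number to label $w_i+sp$ equals $\beta_p(w_i)$.

Superpose $n_{\nu,p}=1+\lfloor\kappa_\nu a_{\nu,p}\|p\|^2/2\rfloor$ copies of $H_{p,s_\nu}$ for all $p$ and $\nu$. For every odd $\phi$, counting multiplicities,
$$\sum_{j\in\mathcal N_i}\phi\big((w_i-w_j)^\top x\big)=w_i^\top\sum_{p,\nu}\frac{2n_{\nu,p}}{\|p\|^2}\,p\,\phi(s_\nu p^\top x).\tag{11}$$

Let the integer $\bar n$ bound all edge multiplicities, uniformly over $a_{\nu,p}\le\bar a$. Replace node $i$ by the nodes $(i,l)$, $l\in\mathbb Z_{\bar n}$, all with label $w_i$. For each edge of multiplicity $n$, order its ends as $i,j$ and join $(i,l)$ to $(j,l+1),\dots,(j,l+n)$. Then join all nodes with equal labels. The resulting graph is simple and still satisfies (11).

To check connectedness, write a label $w\ne0$ as a sum of as few roots as possible. Since $\|w\|^2>0$, some summand $p$ has $\beta_p(w)>0$. Hence $H_{p,1}$ contains an edge from label $w$ to label $w-p$, which is a shorter sum. Every node is therefore connected to label $0$. Equations (8) and (11) prove (b).

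*Step 4: Selections and network size.* When $r_{m+1}=0$, each arc with a nonzero label difference uses the corresponding selection in (6), with the appropriate sign. Arcs between equal labels use zero. Then (9) and (11) remain valid. Finally, any number of additional nodes with label $0$ can be joined in both directions to a node with label $0$, without changing these identities. ∎

### B. Expanding cores

**Definition 1.** Let $\sigma\in\{-1,0\}$ and $\nu\in\{1,\dots,m\}$. A *core of type $(\sigma,\nu)$* on $\mathbb R^d$ is a pair $(g,f)$ such that:

1. The map $f$ is upper semicontinuous, has nonempty compact convex values, and is homogeneous of degree $r_{\nu+1}$.
2. If $\sigma=-1$, then $g$ is the identity.
3. If $\sigma=0$, then $g=Q\nabla U$, where $Q+Q^\top$ is positive definite and $U$ is as in Section II-C, of degree $1+r_1$. Moreover, $x^\top g(x)>0$ for $x\ne0$.

Its *reduced equation* is
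$$u^{(n)}\in-f(g^{-1}(u)),\qquad n=\nu-\sigma.\tag{12}$$
The state $y=(u,\dots,u^{(n-1)})$ is identified with $(x_{\sigma+1},\dots,x_\nu)$ and inherits their weights. The core is *expanding* if there is a nonempty, open, dilation-invariant set $\mathcal O\not\ni0$ such that every solution starting in $\overline{\mathcal O}\setminus\{0\}$ visits $\mathcal O$ at points of arbitrarily large gauge.

Table I lists two cores for each type. There, $Pv=-(v_2,v_3,v_1)$ on $\mathbb R^3$, and $\theta=50^\circ$.

**Table I. Cores used in the proofs.**

| Type | Directed core | Switching core |
|---|---|---|
| $(0,1)$ | $g=(I-P^\top)\lceil x\rfloor^{r_1}$, $f=(I-P)\lceil x\rfloor^{r_2}$ | $g=R_\theta\langle x\rangle^{r_1}$, $f=R_{-\theta}\langle x\rangle^{r_2}$ |
| $(0,2)$ | $g=(I-J^\top)\lceil x\rfloor^{r_1}$, $f=(I-J)\lceil x\rfloor^{r_3}$ | $g=R_\theta\langle x\rangle^{r_1}$, $f=R_{-\theta}\langle x\rangle^{r_3}$ |
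| $(-1,1)$ | $g=x$, $f=(I-J)\lceil x\rfloor^{r_2}$ | $g=x$, $f=R_{-\theta}\langle x\rangle^{r_2}$ |
| $\nu-\sigma\ge3$ | $g=\lceil x\rfloor^{r_{\sigma+1}}$, $f=\lceil x\rfloor^{r_{\nu+1}}$ on $\mathbb R$ | same as the directed core |

**Lemma 1.** *Every pair in Table I is an expanding core.*

The proof is in Appendix A.

### C. Escape under perturbations

Given a core, set $f_\nu=f$, set $f_0=g$ if $\sigma=0$, and set $f_\mu=0$ for all other $\mu\in\{0,\dots,m\}$. Consider
$$\begin{aligned}h\dot x_0&\in-f_0(x_0)+x_1+\varepsilon\|x_0\|^{r_1}\mathbb B,\\ \dot x_\mu&\in-f_\mu(x_0)+x_{\mu+1}+\varepsilon\|x_0\|^{r_{\mu+1}}\mathbb B,\qquad\mu=1,\dots,m.\end{aligned}\tag{13}$$
Call $h$ *admissible* if $h=1$ when $\sigma=-1$, and $0<h\le\varepsilon$ when $\sigma=0$. Write $u=x_{\sigma+1}$, $y=(x_{\sigma+1},\dots,x_\nu)$, and $z=(x_{\nu+1},\dots,x_m)$. The last block is absent if $\nu=m$.

**Lemma 2.** *For an expanding core, there are $\varepsilon\in(0,1]$, $T>0$, and a nonempty compact set $\mathcal K\subset\{x:\varrho(y)=1\}$ with the following property. For every admissible $h$, there is $\zeta>0$ such that every $\zeta$-solution of (13) starting in $\mathcal K$ lies in $\bigcup_{\lambda>2}\Delta_\lambda\mathcal K$ throughout some subinterval of $(0,T)$ of length $\zeta$. The conclusion persists if $\varepsilon$ is decreased.*

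*Proof.* *Step 1: The horizon.* There is $T$ such that every solution of (12) starting in $\overline{\mathcal O}\cap\{\varrho=1\}$ meets $\mathcal O\cap\{\varrho>2\}$ during $(0,T)$. Otherwise, compactness of solutions would give a solution that avoids this open set forever.

Choose $\omega\ge1$ with $e^{T/\omega}<2^{r_m}$, and set $\|z\|_*=\max_{\mu>\nu}\omega^\mu\|x_\mu\|$. For $\eta\in(0,1]$, define
$$\mathcal K_\eta=\{x:\ y\in\overline{\mathcal O},\ \varrho(y)=1,\ \|z\|_*\le\eta,\ \|x_0-g^{-1}(u)\|\le\eta\}.$$

*Step 2: Uniform bounds.* For small $\varepsilon$, solutions of (13) from $\mathcal K_1$ are bounded on $[0,T]$, uniformly in $\varepsilon$ and $h$. If $\sigma=-1$, this follows from linear growth. If $\sigma=0$, homogeneity gives $x_0^\top g(x_0)\ge c\|x_0\|^{1+r_1}$. For $\varepsilon\le c/2$, the first inclusion yields
$$\|x_0(t)\|^{r_1}\le\max\Big\{\|x_0(0)\|^{r_1},\ \tfrac2c\max_{s\le t}\|x_1(s)\|\Big\}.$$
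Since $r_{\mu+1}\le r_1$, Grönwall's inequality bounds the remaining states. It follows that $y$ is uniformly Lipschitz, and that
$$\|z(t)\|_*\le e^{T/\omega}\|z(0)\|_*+C\varepsilon.\tag{14}$$

*Step 3: The fast variable.* Suppose that $\sigma=0$. As in [4], use the gap
$$V=U(x_0)+U^*(v)-x_0^\top v,\qquad v=Q^{-1}x_1.$$
By Step 2,
$$\begin{aligned}\dot V&=(\nabla U(x_0)-v)^\top\dot x_0+(\nabla U^*(v)-x_0)^\top\dot v\\&\le-\frac{c\|\nabla U(x_0)-v\|^2-C\varepsilon}{h}+C.\end{aligned}$$
The continuous functions $V$, $\|\nabla U(x_0)-v\|$, and $\|x_0-g^{-1}(u)\|$ have the same zeros. On a compact set, each is therefore small exactly when the others are. Since $h\le\varepsilon$, for every $\chi>0$ there is $c'>0$ such that, for all sufficiently small $\varepsilon$,
$$V(t)\le\max\{\chi,\ V(0)-c't/\varepsilon\},\qquad t\in[0,T].\tag{15}$$
If $\sigma=-1$, then $x_0=g^{-1}(u)$ identically.

*Step 4: Choice of $\eta$.* There is $\eta>0$ such that, for all $\varepsilon\le\eta$ and admissible $h$, every solution from $\mathcal K_\eta$ satisfies $y(t_*)\in\mathcal O\cap\{\varrho>2\}$ at some $t_*\in(0,T)$.

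Otherwise, take counterexamples with $\eta\to0$. By (14) and (15), both $z$ and $g(x_0)-u$ tend to zero uniformly. Their $y$-components are then approximate solutions of (12) with errors tending to zero. A subsequence converges to a solution that contradicts Step 1.

Fix this $\eta$, and set $\mathcal K=\mathcal K_\eta$. The Lipschitz bound on $y$ gives a uniform positive lower bound on $t_*$.

*Step 5: Choice of $\varepsilon$.* Decrease $\varepsilon$ until (15) gives $\|x_0-g^{-1}(u)\|<\eta$ at $t_*$, and until
$$2^{-r_m}(e^{T/\omega}\eta+C\varepsilon)<\eta.$$
Let $\lambda=\varrho(y(t_*))>2$. All state weights are at least $r_m$. Hence, the point $\Delta_{1/\lambda}x(t_*)$ has its $y$-component in $\mathcal O$ and satisfies both inequalities defining $\mathcal K$ strictly.

Every solution from $\mathcal K$ thus enters a fixed open subset of $\bigcup_{\lambda>2}\Delta_\lambda\mathcal K$ during $(0,T)$. Now fix $h$. If no $\zeta$ had the asserted property, counterexamples with $\zeta\to0$ would have a subsequence converging uniformly to a solution. That solution stays in the open set during some compact interval of positive length, and so would the late terms of the subsequence. This is a contradiction. ∎

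### D. Normalization

Set $B_{-1}=1$ and $B_0=1/\varepsilon$, where $\varepsilon\in(0,1]$.

**Lemma 3.** *For any $K_0,\dots,K_m>0$, there are a type $(\sigma,\nu)$, an admissible $h$, and a constant positive rescaling of the blocks $x_\mu$ with the following property. For every core of that type, the rescaling maps the solutions of*
$$\dot x_\mu\in-K_\mu\big(B_\sigma f_\mu(x_0)+\varepsilon\|x_0\|^{r_{\mu+1}}\mathbb B\big)+x_{\mu+1},\qquad\mu=0,\dots,m,\tag{16}$$
*to solutions of (13).*

*Proof.* Set $K_{-1}=1$. The ratio
$$\max_{\mu\ge1}K_\mu a^{r_{\mu+1}}\Big/\max_{\mu\in\{-1,0\}}K_\mu a^{r_{\mu+1}}$$
is continuous in $a>0$. Because $\delta>0$, it tends to infinity as $a\to0$ and to zero as $a\to\infty$. Choose $a$ so that the two maxima have a common value $E$, attained at $\nu$ and $\sigma$, respectively. The numbers $h_\mu=K_\mu a^{r_{\mu+1}}/E$ satisfy $h_\mu\le1$ and $h_\sigma=h_\nu=1$.

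Substitute $ax_0$ for $x_0$, and $EB_\sigma x_\mu$ for $x_\mu$, $\mu\ge1$. The coefficient of $\dot x_0$ becomes $h=h_{-1}/B_\sigma$, which is admissible. Each $K_\mu$ becomes $h_\mu/B_\sigma\le1$. Since $h_\mu=1$ whenever $f_\mu\not\equiv0$, the resulting inclusion is contained in (13). ∎

### E. Proof of Theorem 2

Choose $\varepsilon$ so that Lemma 2 holds for all $2m$ directed cores. Form block-diagonal couplings $F_\mu$ with one block $B_\sigma f_\mu$ for each type. They have the form (4), since every column of $I-P$, $I-J$, and their transposes has diagonal entry $1$ and exactly one other nonzero entry, equal to $\pm1$.

Apply Theorem 3(a), with $\varepsilon'$ so small that every block of $\widehat F_\mu(x)$ lies in $B_\sigma f_\mu(x)+\varepsilon\|x\|^{r_{\mu+1}}\mathbb B$. This fixes the digraph without reference to the gains.

Now take any gains, and apply Lemma 3 with $K_\mu=k_\mu c_\mu$. Keep all blocks at zero except the one of the resulting type. After rescaling, that block solves (13). Start it in $\mathcal K$, and set $t_0=0$ and $\lambda_0=1$. Repeated use of Lemma 2 and (1) gives
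$$x(t_j)\in\Delta_{\lambda_j}\mathcal K,\qquad\lambda_{j+1}>2\lambda_j,\qquad 0<t_{j+1}-t_j\le T\lambda_j^\delta.\tag{17}$$
Thus $t_j\le C\lambda_j^\delta$ and $\varrho(x(t_j))\ge\lambda_j\to\infty$. Finite escape is impossible, so $t_j\to\infty$ and (2) holds. Undoing the rescaling and applying $W$ gives a centered diverging solution of (3). ∎

### F. Proof of Theorem 1

Choose $\varepsilon$ so that Lemma 2 holds for all switching cores. Let $\Phi=\mathsf A_1\oplus\mathsf G_2$ in $\mathbb R\oplus\mathbb R^2$. Couplings (5) act separately on the two summands, so either summand can be kept at zero. Every switching core lives on one of them.

*Step 1: The family.* Fix a core and a nonzero point $\bar x$ in its summand. The vector $B_\sigma f_\mu(\bar x)$ is either zero, or has length $B_\sigma\|\bar x\|^{r_{\mu+1}}$ and makes an angle of at most $50^\circ$ with $\bar x$. In the latter case, it is a nonnegative combination of roots within $30^\circ$ of itself. Consequently,
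$$B_\sigma f_\mu(\bar x)=\sum_pa_{\mu,p}(\bar x)\,p\,\lceil p^\top\bar x\rfloor^{r_{\mu+1}},\tag{18}$$
where the nonzero coefficients occur only at roots satisfying
$$p^\top\bar x\ge\cos(80^\circ)\|p\|\|\bar x\|.\tag{19}$$
By (19), all coefficients lie in an interval $[0,\bar a]$ that is independent of $\bar x$ and of the core.

Choose $\varepsilon'>0$ and a positive integer $n_s$ such that
$$(\varepsilon'+\bar a/n_s)\sum_p\|p\|^{1+r_{\mu+1}}\le\varepsilon\qquad\text{for every }\mu.\tag{20}$$
The family consists of the graphs that Theorem 3(b) assigns to the finitely many arrays with entries $a_{\mu,p}\in\{0,\bar a\}$. These graphs share their node set, the map $W$, and the constants $c_\mu$. None of them depends on the gains.

*Step 2: The switching signal.* Given the gains, select the type and the rescaling by Lemma 3, with $K_\mu=k_\mu c_\mu$. Start in $\mathcal K$, and divide time into periods of length $T_s$, each consisting of $n_s$ equal slots. Let $\bar x$ be the value of $x_0$ at the start of a period.

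If $\|\bar x\|<\sqrt{T_s}$, use the zero array throughout the period. Otherwise, in slot $l=1,\dots,n_s$, use the array whose $(\mu,p)$ entry is $\bar a$ if $l\le n_sa_{\mu,p}(\bar x)/\bar a$, and zero if not. The averaged entries are within $\bar a/n_s$ of $a_{\mu,p}(\bar x)$, and zero coefficients remain zero.

The resulting trajectories are bounded and Lipschitz on $[0,T+1]$, uniformly in $T_s$ and in the initial point of $\mathcal K$. Hence $x_0(t)-\bar x=O(T_s)$ during a period.

Suppose that $\|\bar x\|\ge\sqrt{T_s}$. Positive powers are uniformly continuous on bounded sets. For the power zero, (19) shows that the signs appearing in (18) stay constant during the period when $T_s$ is small. By (18) and (20), the period average of the applied coupling $\widehat F_\mu$ therefore lies in
$$B_\sigma f_\mu(\bar x)+\big(\varepsilon\|\bar x\|^{r_{\mu+1}}+o(1)\big)\mathbb B,$$
uniformly as $T_s\to0$. If $\|\bar x\|<\sqrt{T_s}$, the same holds with $\bar x$ replaced by $0$, because $0\in f_\mu(0)$.

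Thus, for sufficiently small $T_s<\zeta$, the linear interpolant of the states at the period boundaries is a $\zeta$-solution of (13). By Lemma 2, the actual state lies in $\Delta_\lambda\mathcal K$, with $\lambda>2$, at some period boundary before $T$.

*Step 3: Iteration.* Repeat this construction at the new scale, using (1). This gives (17), and hence divergence. During stage $j$, each slot has length $\lambda_j^\delta T_s/n_s$, which tends to infinity. A final application of (1) makes all slots longer than $\tau$. Undoing the rescaling and applying $W$ gives the required solution of (3). ∎

## VI. Example

Take the super-twisting case $m=1$, $\delta=1/2$. The digraph of Theorem 2 contains two blocks, and Lemma 3 selects between them by comparing $K_0^2$ with $K_1$.

If $K_0^2\le K_1$, the planar block diverges. Its reduced equation is
$$\ddot u\in-(I-J)\operatorname{sign}(u).$$
Appendix A exhibits a spiral whose speed at the axes grows by a factor of about $1.52$ per quarter turn.

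The usual remedy is to increase $k_0$. However, once $K_0^2\ge K_1$, the three-dimensional block diverges. In the coordinates $v=(I-P^\top)^{-1}u$, its reduced equation is
$$\dot v_1\in-\operatorname{sign}(v_2),\qquad\dot v_2\in-\operatorname{sign}(v_3),\qquad\dot v_3\in-\operatorname{sign}(v_1).$$
For $a,b>0$, the solution from $(0,a,-b)$ reaches $(-b,a+b,0)$ after time $b$. Up to a cyclic shift and a change of sign, both symmetries of the equation, this is $(0,b,-(a+b))$. The amplitudes therefore follow the Fibonacci recursion $(a,b)\mapsto(b,a+b)$.

## VII. Conclusions

The restriction of the AHC analysis of EDCHO to fixed undirected graphs reflects a property of the protocol. For every order $m\geq1$ and every $0<\delta\le1/(m+1)$, there are switching families and balanced digraphs on which no common gains stabilize the edge-coupled chain. Within this family of protocols, only the linear one can be tuned on all such networks.

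Three limitations remain. The graphs are large, and the proof gives no explicit size threshold. The diverging solutions lie in an invariant subspace, so the results disprove stability without describing typical initial conditions. Finally, the results do not cover edge-dependent or adaptive gains, or protocols with additional states or messages. Finding the smallest untunable networks, and useful classes that exclude them, are natural next problems.

## Appendix

### A. Auxiliary results

*Proof of Lemma 1.* Let $\alpha=r_{\nu+1}/r_{\sigma+1}\in[0,1)$, and let $S$ be $P$ or $J$. This is a signed permutation matrix without eigenvalue $1$, so $I-S^\top$ has a positive definite symmetric part. For $r\ge0$, the convex function $\psi(v)=\sum_i|v_i|^{1+r}/(1+r)$ satisfies $\psi(Sv)=\psi(v)$. Its subgradient inequality gives
$$w^\top(v-Sv)\ge0,\qquad w\in\lceil v\rfloor^r,\tag{21}$$
with strict inequality if $r>0$ and $v\ne0$. Taking $r=r_1$ verifies $x^\top g(x)>0$ for the directed cores of types $(0,1)$ and $(0,2)$. The other requirements of Definition 1 are immediate. It remains to prove expansion.

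We use the following form of Chetaev's instability argument. Suppose that a continuous weighted homogeneous function $H(y)$ of positive degree is positive somewhere. Suppose also that it is nondecreasing along solutions and is not constant on any interval where $y\ne0$. Then $\mathcal O=\{H>0\}$ has the required property. Indeed, solutions from $\overline{\mathcal O}\setminus\{0\}$ enter $\mathcal O$ immediately and stay there. If one were bounded, a sequence of its time translates would converge to a solution on which $H$ is a positive constant.

*Case 1: Planar switching cores.* The reduced equation is $u^{(n)}\in-R_{-\vartheta}\langle u\rangle^\alpha$, with $\vartheta=100^\circ$ for $\sigma=0$ and $\vartheta=50^\circ$ for $\sigma=-1$. For type $(0,1)$, take $H=\|u\|^2$, so that $\dot H=-2\cos(100^\circ)\|u\|^{1+\alpha}$. For $n=2$, take $H=(Ju)^\top\dot u$, so that $\dot H=\sin(\vartheta)\|u\|^{1+\alpha}$. Both derivatives are positive for $u\ne0$.

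*Case 2: Directed cores of types $(0,1)$ and $(0,2)$.* Put $u=(I-S^\top)v$. Since $I-S=-(I-S^\top)S$, the equation becomes $v^{(n)}=Sw$, with $w\in\lceil v\rfloor^\alpha$.

For $n=2$ and $S=J$, take $H=(Jv)^\top\dot v$. Then $\dot H=v^\top w>0$ for $v\ne0$.

For $n=1$ and $S=P$, take $H=v^\top Pv$. Since $P^3=-I$, we have $\dot H=w^\top(v-Pv)$, and (21) settles $\alpha>0$. For $\alpha=0$, with cyclic indices,
$$\dot H=\sum_i\big(|v_{i+1}|+w_iv_{i+1}\big)\geq0.$$
This is positive if no coordinate vanishes, because two of the three coordinates then have the same sign. If $H$ is constant on an interval, some $v_i$ must therefore vanish on a subinterval. There, $\dot v_i=-w_{i+1}$ forces $v_{i+1}=0$, and then $v=0$.

*Case 3: The directed core of type $(-1,1)$.* Here $\ddot u=-(I-J)w$, with $w\in\lceil u\rfloor^\alpha$. If $\alpha>0$, take $H=(Ju)^\top\dot u$. Then $\dot H=w^\top(u-Ju)$, and (21) applies.

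Let $\alpha=0$. The equation commutes with quarter turns, and $\ddot u=(-2,0)$ in the first quadrant. Start at $u=(\xi,0)$ with $\dot u=(b_0,b_1)$, where $\xi,b_0,b_1>0$. Describe this state by the triple $(b_0,b_1,b_2)$, with $b_2=\sqrt{b_0^2+4\xi}$.

The solution crosses the next axis transversally after time $(b_0+b_2)/2$. After rotating back by a quarter turn, its triple is $(b_1,b_2,b_3)$, where
$$b_3=\sqrt{b_1(b_1+2b_0+2b_2)}.$$
Let $\lambda_*>3/2$ solve $\lambda_*^3=\lambda_*+2$. Then $b_j=\lambda_*^j$ satisfies this recursion. The right-hand side is homogeneous of degree one and strictly increasing in each argument. Hence, each $b_j/\lambda_*^j$ lies strictly between the minimum and maximum of the preceding three, unless those are equal, in which case it equals them.

Let $\mathcal Z$ consist of the positive triples for which the largest of $b_0$, $b_1/\lambda_*$, $b_2/\lambda_*^2$ is less than twice the smallest. Since $\lambda_*^2>2$, we have $b_2>b_0$ on $\overline{\mathcal Z}\setminus\{0\}$, so these triples describe states with $\xi>0$. Four quarter turns map $\overline{\mathcal Z}\setminus\{0\}$ into $\mathcal Z$, and $b_j\ge c\lambda_*^j$. Take $\mathcal O$ to be the union of the open first-quadrant trajectory arcs issuing from $\mathcal Z$.

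*Case 4: Scalar cores.* The equation is $u^{(n)}\in-\lceil u\rfloor^\alpha$, with $n\ge3$. We use a sign-pattern argument of the kind familiar for Emden–Fowler equations [14]. Let $\mathcal O$ be the union of the open positive and negative orthants. By symmetry, suppose that $y(0)\ge0$ and $y(0)\ne0$. Then $u>0$ on a maximal interval $(0,t_1)$, where $u^{(n)}<0$.

By downward induction on $j$, once $u^{(j)}$ is negative in this interval, both it and $u^{(j+1)}$ remain negative, for $1\le j<n$. Indeed, $u^{(j)}(0)\ge0$, so $u^{(j+1)}$ must have become negative earlier.

The derivative $\dot u$ does become negative. Otherwise, $u$ would be nondecreasing forever while $u^{(n)}\le-c$ eventually, which is impossible. Therefore $t_1<\infty$, and $\dot u,\dots,u^{(n-1)}$ are all negative at $t_1$. The solution enters the negative orthant, and the argument repeats.

To prove growth, suppose that $u(0)=0$, and put $b=t_1\dot u(0)>0$. On $[0,t_1]$, write $u=Y-Z$. Here, $Y$ is the Taylor polynomial of degree $n-1$, whose coefficients are nonnegative, and
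$$Z(t)=\int_0^t\frac{(t-s)^{n-1}}{(n-1)!}\,u(s)^\alpha\,ds.$$
Then
$$G(t):=t\dot Z-(n-1)Z=\int_0^t\frac{s(t-s)^{n-2}}{(n-2)!}\,u(s)^\alpha\,ds\ge0.$$
Thus $Z(t)/t^{n-1}$ is nondecreasing. Since $Z(t_1)=Y(t_1)$, for $s\in[0,1]$,
$$u(st_1)\ge Y(st_1)-s^{n-1}Y(t_1)\ge b\,s(1-s).$$
This gives $G(t_1)\ge c\,t_1^nb^\alpha$, where $c$ depends only on $n$ and $\alpha$.

Also, $u\le Y(t_1)$ gives $Y(t_1)=Z(t_1)\le t_1^nY(t_1)^\alpha$. Therefore $t_1^n\ge b^{1-\alpha}$ and $G(t_1)\ge cb$. Finally,
$$-t_1\dot u(t_1)=G(t_1)+(n-1)Y(t_1)-t_1\dot Y(t_1)\ge(c+n-2)\,b.$$
Since $n\ge3$, the slopes at successive zeros grow geometrically in magnitude. ∎

*Proof of Proposition 1.* We use the high-gain construction of [15]. Let $A$ be the upper shift matrix of size $m+1$, and set
$$X=\int_0^\infty e^{-t}e^{-A^\top t}e_1e_1^\top e^{-At}\,dt.$$
Then $X$ is positive definite and $X+A^\top X+XA=e_1e_1^\top$. The matrix $A-X^{-1}e_1e_1^\top$ is similar to $-I-A^\top$, so $X^{-1}e_1$ has the positive entries $\binom{m+1}{\mu+1}$.

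The finitely many Laplacians $\mathbf L$ in question preserve $\mathbf1^\perp$ and satisfy $x^\top\mathbf Lx\ge c\|x\|^2$ there. Take $k=X^{-1}e_1/(2c)$ and $V=q^\top(X\otimes I)q$. Then
$$\dot V=-V+\|q_0\|^2-c^{-1}q_0^\top\mathbf Lq_0\le-V.\qquad∎$$

### B. Proof of the application corollaries

*Proof of Corollary 1.* The sublevel sets of such a function would keep solutions with small initial states small under every switching signal. This contradicts Theorem 1 and (1). ∎

*Proof of Corollary 2.* We use the time change from [4]. Let $\tilde q$ be a centered diverging solution of (3), and set
$$s(t)=\frac{e^{\gamma\delta t}-1}{\gamma\delta},\qquad q(t)=\Delta_{e^{-\gamma t}}\,\tilde q(s(t)).$$
Since $r_\mu-\delta=r_{\mu+1}$, this solves the damped system with the reparameterized switching signal. Moreover,
$$\varrho(q(t))=\varrho(\tilde q(s))\,(1+\gamma\delta s)^{-1/\delta}.$$
Its upper limit is $(\gamma\delta)^{-1/\delta}$ times that in (2). This value is unchanged when (1) is used to shrink the initial state. ∎

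*Proof of Corollary 3.* Identities (9) and (11) hold for every odd coupling, and the damping preserves the range of $W$. The same subspaces and blocks are therefore invariant.

Rescale a trajectory at scale $\lambda$ to scale one, as in (1). The coupling becomes $\lambda^{-r_{\mu+1}}\phi_\mu(\lambda s)$, which tends to $k_\mu\lceil s\rfloor^{r_{\mu+1}}$ uniformly on bounded sets as $\lambda\to0$, by (7). The damping coefficients become $\lambda^\delta\gamma_\mu$ and also tend to zero.

Hence there is $\bar\lambda>0$ such that, for $\lambda\le\bar\lambda$, the rescaled trajectories in Section V-E are $\zeta$-solutions of (13) on $[0,T]$. The same holds for the interpolants in Section V-F, after decreasing $T_s$ if necessary. Starting from an arbitrarily small $\lambda_0$, the iteration (17) continues until $\lambda_j>\bar\lambda$. ∎
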